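# In Which Dimension Do Encoders Lose Their Local Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder can be made compositional by penalizing its mixed derivatives. Brady et al. (2026) showed that encoders admit no comparable penalty once the image dimension $d_x$ is at least the cube of the latent dimension $d_z$: the inverse of a compositional generator can then have any Hessians together with almost any Jacobian. We determine, to leading order, the dimension at which this happens. For additive generators with slots of size $m$, it is $(1+o(1))\tau$, where $\tau=d_z+d_z(d_z-m)/2$. For even $m$ it lies between $\tau$ and $\tau+d_z$. Moreover, the first two derivatives of inverse generators satisfy a nontrivial polynomial identity if and only if $d_x<\tau$. We then treat derivatives up to any order $r$ and interactions of any degree $n<r$. With at least $r$ slots, almost all values of these derivatives occur from a dimension of order $d_z^{r-n+1}$ on, and this exponent is optimal. For $r=n+1$ and many slots, the leading constant is $1/(n+1)$.

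## 1. Introduction

A model generalizes compositionally if it recognizes familiar concepts in unfamiliar combinations. Guarantees of this kind are available when images come from a generator whose latent slots interact only through polynomials of bounded degree (Lachapelle et al., 2023; Brady et al., 2025). A learner can exploit such a guarantee by confining a decoder to this class of generators, or by confining an encoder to the class of their inverses.

The first option amounts to setting certain derivatives to zero. The main theorem of Brady et al. (2026) is an obstacle to the second. It says that for $d_x\ge d_z^3$, the Jacobian and Hessians of an inverse generator at a point are essentially arbitrary.

The cubic hypothesis is restrictive. The models trained in that work have three slots of size 64, so that $d_z^3$ exceeds seven million, while their images have 150,528 coordinates. A parameter count in their Appendix A.1 suggests that $d_z(d_z+1)/2$ dimensions should suffice, but this is not proved. Their theorem also stops at second derivatives, although interactions of degree $n$ constrain a generator only from order $n+1$ on. In this work we ask how large $d_x$ has to be, at each order, for the local structure of an encoder to disappear.

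**Second-Order Analysis.** We prove the theorem of Brady et al., with the same quantifiers, under a quadratic hypothesis whose leading term is optimal for every slot size and number of slots (Sec. 3.1). For scalar slots, $d_z(d_z+5)/2$ dimensions are sufficient and $d_z(d_z+1)/2$ are necessary. The suggested value is thus asymptotically correct, although we show that it is not always sufficient. We also find the exact dimension below which a polynomial identity survives.

**Higher-Order Analysis.** We extend the result, for almost all values of the derivatives, to every order and every interaction degree (Sec. 3.2). Passing to derivatives of a higher fixed order therefore does not remove the obstacle.

## 2. Problem Setup

**Generators and encoders.** We use the model of Brady et al. (2025; 2026). A latent vector $z\in\mathbb R^{d_z}$ is split into $K\ge2$ slots $\mathbf z_1,\dots,\mathbf z_K\in\mathbb R^m$, so $d_z=Km$. Its scalar coordinates are written $z_i$, and we assume $d_x\ge d_z$. For an interaction degree $n\ge1$, the class $\mathcal F_{\rm int}$ consists of the smooth embeddings $f:\mathbb R^{d_z}\to\mathbb R^{d_x}$ of the form

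$$f(z)=\sum_{k=1}^K f^k(\mathbf z_k)+\sum_{|\alpha|\le n}c_\alpha z^\alpha. \tag{2.1}$$

The class grows with $n$, and for $n=1$ its members are called *additive*. The class $\mathcal G_{\rm int}$ consists of the smooth maps $g:\mathbb R^{d_x}\to\mathbb R^{d_z}$ with $g\circ f=\mathrm{id}$ for some $f\in\mathcal F_{\rm int}$.

**Realizable derivatives.** Let $\mathcal J_r$ be the vector space of polynomial maps $G:\mathbb R^{d_x}\to\mathbb R^{d_z}$ of degree at most $r$ with $G(0)=0$. We call its elements *jets*. A jet $G$ is *realizable* if some $f\in\mathcal F_{\rm int}$ with $f(0)=x_0$ has a smooth left inverse $g$ such that

$$g(x_0+x)=G(x)+O(\|x\|^{r+1}).$$

The class $\mathcal F_{\rm int}$ is invariant under translations of $x$ and of $z$. Hence the choice of $x_0$ is immaterial, and the derivatives of an inverse generator at any point of its data manifold form a realizable jet. For $r=2$ we identify a jet with the pair $(A,B)$ formed by its Jacobian $A\in\mathbb R^{d_z\times d_x}$ and its Hessians $B=(B_1,\dots,B_{d_z})$.

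**Local regularizers.** A data-independent penalty on the first $r$ derivatives of an encoder is a function $\mathcal R:\mathcal J_r\to[0,\infty)$. It is *valid* if it vanishes on every realizable jet, so that it never penalizes a correct encoder on the data. If almost every jet is realizable, the only valid continuous penalty is zero.

## 3. Theoretical Analysis

In this terminology, Theorem 3.2 of Brady et al. (2026) states that if $d_x\ge d_z^3$, then $(A,B)$ is realizable for every $B$ and almost every $A$. We first sharpen this statement and then turn to higher orders. All proofs are in Appendix A.

### 3.1. Jacobians and Hessians

Define the integers

$$\tau=d_z+\frac{d_z(d_z-m)}2,\qquad 
\delta=\begin{cases}d_z,& m\text{ even},\\[2pt] \tfrac12 d_z\big(\min\{m,K\}+3\big),& m\text{ odd}.\end{cases}$$

Our main result is the following.

**Theorem 3.1.** *Let $d_x\ge\tau+\delta$. Fix $x_0\in\mathbb R^{d_x}$ and arbitrary symmetric matrices $B_1,\dots,B_{d_z}\in\mathbb R^{d_x\times d_x}$. For almost every $A\in\mathbb R^{d_z\times d_x}$, some additive generator $f$ has a left inverse $g$ with*

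$$f(0)=x_0,\qquad Dg(x_0)=A,\qquad D^2g_s(x_0)=B_s\quad(1\le s\le d_z).$$

Since $f$ is additive, the theorem holds for every $n\ge1$.

The problem reduces to finding a right inverse of $A$ whose columns in different slots are orthogonal for every $B_s$. If the columns are chosen one after another, the last ones face about twice the average number of conditions. We choose them simultaneously, as real and imaginary parts of complex vectors, by a Chern class computation. This gives independent columns in $\ker A$. A transversality argument then turns them into a right inverse.

The next result shows that $\tau$ is the correct main term.

**Theorem 3.2.** *Let $n=1$.*

1. *If $d_x<\tau$, a nonzero polynomial in $(A,B)$ vanishes on all realizable pairs.*
2. *If $d_x\ge\tau$, the realizable pairs contain a nonempty open set.*

*In particular, a nonzero valid polynomial penalty on $\mathcal J_2$ exists if and only if $d_x<\tau$.*

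Let $d^*$ be the least integer such that the conclusion of Theorem 3.1 holds for all $d_x\ge d^*$. By part 1 and Fubini's theorem, that conclusion fails for $d_x<\tau$. Since $\tau\ge d_z^2/4$ and $\min\{m,K\}\le\sqrt{d_z}$, we obtain the threshold.

**Corollary 3.3.** *We have $\tau\le d^*\le\tau+\delta$. Hence, uniformly in $m$ and $K\ge2$,*

$$d^*=\big(1+O(d_z^{-1/2})\big)\,\frac{d_z(d_z-m)}2 .$$

| Slots | Sufficient (Brady et al.) | Sufficient (Thm. 3.1) | Necessary (Thm. 3.2) |
|---|---|---|---|
| $m=1$ | $d_z^3$ | $d_z(d_z+5)/2$ | $d_z(d_z+1)/2$ |
| $m$ even | $d_z^3$ | $d_z(d_z-m+4)/2$ | $d_z(d_z-m+2)/2$ |
| $K=3$, $m=64$ | 7,077,888 | 12,672 | 12,480 |

The last row shows that Theorem 3.1 covers the image and latent sizes mentioned in the introduction.

The term $\delta$ cannot simply be deleted. At $d_x=\tau$ there are as many unknowns as equations, but the equations need not have a real solution.

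**Proposition 3.4.** *For $n=m=1$, $d_z=2$ and $d_x=\tau=3$, there is a nonempty open set of pairs $(A,B)$ none of which is realizable.*

### 3.2. Derivatives of Higher Order

We now allow any order $r$ and any interaction degree $n<r$. Put

$$t_j=\sum_{i=1}^j\binom Ki m^i .$$

**Theorem 3.5.** *Let $r>n\ge1$.*

1. *If $d_x<d_z\,t_r/t_n$, a nonzero polynomial on $\mathcal J_r$ vanishes on all realizable jets.*
2. *If $d_x\ge d_z+d_z\binom{d_z+r-n}{r-n}$, every jet in $\mathcal J_r$ outside the zero set of some nonzero polynomial is realizable, with polynomial $f$ and $g$.*
3. *If $n\ge2$ and $r=n+1$, the conclusion of part 2 holds whenever $d_x\ge 3d_z+(d_z-1)\lceil d_z/(n+1)\rceil$.*

For $K\ge r$ we have $t_r\ge(d_z/r)^r$ and $t_n\le2d_z^n$. For fixed $r$ and $n$, the dimension from which almost every jet is realizable is therefore $\Theta(d_z^{r-n+1})$.

As $K\to\infty$ we have $t_j\sim d_z^j/j!$, uniformly in $m$. At $r=n+1$, the first order at which (2.1) restricts a generator, this dimension is thus

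$$(1+o(1))\,\frac{d_z^2}{n+1}.$$

Here the upper bound comes from part 3 for $n\ge2$ and from Theorem 3.1 for $n=1$.

In Theorem 3.1 only the Jacobian has to be generic. This feature cannot be kept at all orders.

**Proposition 3.6.** *Let $n\le3$. In every dimension and for every $A$, the jet $Ax+\|x\|^4e_1\in\mathcal J_4$ is not realizable.*

**Takeaways.** Inverses of additive generators lose their second-order identities at dimension exactly $\tau$. By dimension $\tau+\delta$, every valid continuous second-order penalty is zero. Higher derivatives postpone this loss only to a dimension polynomial in $d_z$.

## 4. Related Work

**Compositional generalization.** Lachapelle et al. (2023) proved identifiability and extrapolation results for additive decoders, and Brady et al. (2025) extended them to the class (2.1). Wiedemer et al. (2024) obtain generalization of an encoder by training it on recombined outputs of a decoder. Uselis et al. (2026) derive necessary conditions on the geometry of embeddings, whereas we study derivatives of the encoding map.

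The closest work is Brady et al. (2026). From it we take the reduction to simultaneous orthogonality, the correction step in Lemma A.1, and the idea of counting equations. Their construction builds mutually orthogonal subspaces of dimension $d_z$ one at a time, which is the origin of the cubic bound. We know of no earlier improvement of that bound.

**Simultaneously orthogonal vectors.** Blagojević and Karasev (2012) use mod 2 equivariant cohomology to find $k$ unit vectors in $\mathbb R^N$ on whose pairs $q$ odd symmetric functions vanish. Their criterion applies whenever $N>q(k-1)$, with improvements for special parameters. They also note that adding the inner product to the functions forces orthonormality, a device we use. For bilinear forms we can work with planes and integral cohomology, which saves a factor of about two over that general bound.

The coefficient we need is a constant term of the type studied by Dyson (1962). Its nonvanishing for even exponents is a known positivity argument, used for graph polynomials by Gordeev and Petrov (2020) and Sikora (2026).

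## 5. Discussion

**Limitations.** We locate $d^*$ within an interval of length $\delta$ and do not determine it exactly. For $r>n+1$ we obtain the exponent, when $K\ge r$, but not the constant. Like the theorem they improve, our results concern derivatives at a single point. They do not exclude penalties that compare several points, or biases arising from optimization. The identities that exist below the thresholds are necessary conditions, and we do not claim that enforcing them yields generalization.

**Conclusion.** The obstacle found by Brady et al. appears at about $d_z(d_z-m)/2$ observed dimensions, and no earlier. It persists for derivatives of every fixed order once the dimension exceeds an explicit polynomial in $d_z$.

## References

- Blagojević, P. V. M. and Karasev, R. (2012). Extensions of theorems of Rattray and Makeev. *Topological Methods in Nonlinear Analysis*. arXiv:1011.0869.
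- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Brady, J., von Kügelgen, J., Lachapelle, S., Buchholz, S., Kipf, T. and Brendel, W. (2025). Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*.
- Brady, J., Schölkopf, B., Kipf, T., Buchholz, S. and Brendel, W. (2026). Is generation required for data-efficient perception? *ICML*. arXiv:2512.08854.
- Dyson, F. J. (1962). Statistical theory of the energy levels of complex systems I. *Journal of Mathematical Physics* 3.
- Gordeev, A. and Petrov, F. (2020). Alon–Tarsi numbers of direct products. arXiv:2007.07140.
- Guillemin, V. and Pollack, A. (1974). *Differential Topology*. Prentice-Hall.
- Lachapelle, S., Mahajan, D., Mitliagkas, I. and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*. arXiv:2307.02598.
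- Milnor, J. and Stasheff, J. (1974). *Characteristic Classes*. Princeton University Press.
- Sikora, W. (2026). An Alon–Tarsi analogue of Ohba's theorem. arXiv:2611.37757.
- Uselis, A., Dittadi, A. and Oh, S. J. (2026). Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264.
- Wiedemer, T. et al. (2024). Provable compositional generalization for object-centric learning. *ICLR*. arXiv:2310.05327.

## Appendix A. Proofs

Section A.1 reduces realizability to polynomial equations. Section A.2 proves Theorem 3.1, Section A.3 proves the results on sharpness, and Section A.4 gives the constructions at higher order.

We write $d=d_z$ and take $x_0=0$. The Taylor coefficient of $z^\alpha$ in a map $F$ at the origin is $[z^\alpha]F$. We use three standard facts.

- **(F1)** A semialgebraic set is a finite union of smooth submanifolds. Its image under a projection is semialgebraic and has no larger dimension. A semialgebraic subset of $\mathbb R^M$ of dimension less than $M$ lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Ch. 2).
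- **(F2)** If $S$ is a smooth manifold and $\Phi:S\times\mathbb R^M\to\mathbb R^L$ is a smooth submersion, then $0$ is a regular value of $\Phi(\cdot,a)$ for almost every $a$ (Guillemin and Pollack, 1974, Ch. 2, §3).
- **(F3)** If the product of the first Chern classes of finitely many complex line bundles on a compact manifold is nonzero, then any continuous sections of these bundles, one of each, have a common zero. Indeed, this product is the Euler class of their direct sum (Milnor and Stasheff, 1974, §§9, 14).

### A.1. Reduction to Polynomial Equations

**The basic equation.** If $G\in\mathcal J_r$ is realized by $f$ and $g$, then

$$G(f(z))=z+O(\|z\|^{r+1}). \tag{A.1}$$

The following converse uses the correction step of Brady et al. (2026).

**Lemma A.1.** *Let $f$ be a smooth map of the form (2.1) with $f(0)=0$ and a smooth left inverse $\phi:\mathbb R^{d_x}\to\mathbb R^d$. If (A.1) holds, then $G$ is realizable. If $f$ and $\phi$ are polynomial, $g$ can be taken polynomial.*

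*Proof.* A smooth map with a smooth left inverse is an embedding, so $f\in\mathcal F_{\rm int}$. Put $e(z)=z-G(f(z))$ and $g=G+e\circ\phi$. Then $g(f(z))=G(f(z))+e(z)=z$. Since $\phi(0)=0$, (A.1) gives $e(\phi(x))=O(\|x\|^{r+1})$. ∎

**Frames.** Write $B_s(u,v)=u^\top B_sv$. A *frame* for $B$ is a matrix $W$ with linearly independent columns $w_1,\dots,w_d$ such that $B_s(w_i,w_j)=0$ for every $s$ whenever $i$ and $j$ lie in different slots.

**Lemma A.2.** *For $n=1$, the pair $(A,B)$ is realizable if and only if some frame $W$ for $B$ satisfies $AW=I$.*

*Proof.* Suppose (A.1) holds with $f$ additive, and let $W=Df(0)$. The linear terms give $AW=I$. For $i,j$ in different slots we have $[z_iz_j]f=0$, so $0=[z_iz_j](G_s\circ f)=B_s(w_i,w_j)$.

Conversely, let $W$ be a frame with $AW=I$. Define $q:\mathbb R^d\to\mathbb R^d$ by $q_s(z)=\frac12B_s(Wz,Wz)$. The frame property gives $q(z)=\sum_kq^k(\mathbf z_k)$ with homogeneous quadratic maps $q^k$. Take a smooth compactly supported function $\chi$ on $\mathbb R^m$ that equals $1$ near $0$, and set

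$$\psi(z)=z-\sum_k\chi(\mathbf z_k/\varepsilon)\,q^k(\mathbf z_k).$$

The $k$-th summand equals $\varepsilon^2(\chi q^k)(\mathbf z_k/\varepsilon)$, so $\sup_z\|D\psi(z)-I\|=O(\varepsilon)$. For small $\varepsilon$, the contraction principle and the inverse function theorem show that $\psi$ is a diffeomorphism of $\mathbb R^d$.

The map $f=W\psi$ is additive and has the left inverse $x\mapsto\psi^{-1}(Ax)$. Near $0$,

$$G(f(z))=\psi(z)+q(\psi(z))=z-q(z)+q(z-q(z))=z+O(\|z\|^3).$$

Lemma A.1 now applies. ∎

### A.2. Realizing Arbitrary Hessians

The proof of Theorem 3.1 rests on three lemmas. The first two produce a frame in every subspace of sufficiently large dimension. The third passes from $AW=0$ to $AW=I$. Real bilinear forms are extended complex-bilinearly to $\mathbb C^N$.

**Lemma A.3.** *For each $a\in\{1,\dots,p\}$, let $\mathcal Q_a$ be a list of $\rho_a$ symmetric bilinear forms on $\mathbb R^N$. For each $a<b$, let $\mathcal Q_{ab}$ be a list of $c_{ab}=c_{ba}$ such forms, where $c_{ab}$ is even. Suppose that*

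$$\nu_a:=\rho_a+\sum_{b\ne a}c_{ab}<N\qquad\text{for every }a.$$

*Then there are nonzero vectors $\zeta_1,\dots,\zeta_p\in\mathbb C^N$ with*

$$Q(\zeta_a,\zeta_a)=0\quad(Q\in\mathcal Q_a),\qquad Q(\zeta_a,\zeta_b)=Q(\zeta_a,\bar\zeta_b)=0\quad(Q\in\mathcal Q_{ab}).$$

*Proof.* On $(\mathbb{CP}^{N-1})^p$, let $L_a$ be the dual of the tautological line bundle of the $a$-th factor, and let $y_a$ be its first Chern class. The integral cohomology ring is $\mathbb Z[y_1,\dots,y_p]/(y_1^N,\dots,y_p^N)$.

The expressions $Q(\zeta_a,\zeta_a)$, $Q(\zeta_a,\zeta_b)$ and $Q(\zeta_a,\bar\zeta_b)$ define continuous sections of $L_a\otimes L_a$, $L_a\otimes L_b$ and $L_a\otimes\bar L_b$. These bundles have first Chern classes $2y_a$, $y_a+y_b$ and $y_a-y_b$. By (F3), it suffices to show that the class

$$\prod_a(2y_a)^{\rho_a}\prod_{a<b}(y_a^2-y_b^2)^{c_{ab}}$$

is nonzero.

Since $\nu_a<N$, the monomial $\prod_ay_a^{\nu_a}$ belongs to the monomial basis of the cohomology ring. Its coefficient in the class above is $2^{\sum_a\rho_a}$ times the constant term of the Laurent polynomial

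$$\prod_{a<b}\Big(\frac{y_a}{y_b}-\frac{y_b}{y_a}\Big)^{c_{ab}}.$$

Substituting $y_a=e^{\mathrm i\theta_a}$ shows that this constant term equals

$$\frac{(2\mathrm i)^{\sum_{a<b}c_{ab}}}{(2\pi)^p}\int_{[0,2\pi]^p}\prod_{a<b}\sin^{c_{ab}}(\theta_a-\theta_b)\,d\theta .$$

All exponents are even, so the integrand is positive almost everywhere. The coefficient is therefore nonzero. ∎

**Lemma A.4.** *If $N\ge\tau+\delta-d$, any $d$ symmetric bilinear forms $B_1,\dots,B_d$ on $\mathbb R^N$ have a frame.*

*Proof.* We apply Lemma A.3 with the Euclidean inner product included in every list. Write $\zeta_a=u_a+\mathrm iv_a$ and $P_a=\operatorname{span}_{\mathbb R}(u_a,v_a)$. The condition for $Q\in\mathcal Q_a$ says that

$$Q(u_a,u_a)=Q(v_a,v_a),\qquad Q(u_a,v_a)=0.$$

The conditions for $Q\in\mathcal Q_{ab}$ say that $Q(P_a,P_b)=0$. Applied to the inner product, they show that the $2p$ vectors $u_a,v_a$ are nonzero and pairwise orthogonal, hence linearly independent.

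Let $c$ be the even number in $\{d+1,d+2\}$. We pad lists with the zero form where necessary, and choose them in two ways.

*Planes inside slots.* Assign $\mu=\lceil m/2\rceil$ planes to each slot, so $p=K\mu$.

- Each $\mathcal Q_a$ contains only the inner product, so $\rho_a=1$.
- For two planes of the same slot, use only the inner product, padded to $c_{ab}=2$.
- For planes of different slots, use the inner product and all $B_s$, padded to $c_{ab}=c$.

Selecting $m$ of the $2\mu$ vectors of each slot gives a frame. Lemma A.3 requires $N\ge2\mu+c(K-1)\mu$, and this number is at most $2K\mu+d(K-1)\mu$. For even $m$ the latter equals $\tau$, which settles that case. For odd $m$ it equals

$$\tau+K+\frac{d(K-1)}2\le\tau+\frac{d(K+1)}2. \tag{A.2}$$

*Planes shared between slots.* Take $p=\lceil d/2\rceil$ and put the inner product and all $B_s$ in every list, so $\rho_a=d+1$ and $c_{ab}=c$. All $2p$ vectors are then pairwise orthogonal for every $B_s$, and any $d$ of them form a frame.

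Lemma A.3 requires $N\ge d+2+c(p-1)$. This number is $d^2/2+d$ for even $d$ and $d^2/2+d+3/2$ for odd $d$. An odd $d$ is at least $3$, so in both cases it is at most

$$\frac{d(d+3)}2=\tau+\frac{d(m+1)}2. \tag{A.3}$$

For odd $m$, the smaller of the right-hand sides of (A.2) and (A.3) is $\tau+\delta-d$. ∎

**Lemma A.5.** *Let $Y\subset\mathbb R^{d_x\times d}$ be a semialgebraic set of matrices of rank $d$ that is closed under multiplication by positive scalars. For almost every $A\in\mathbb R^{d\times d_x}$, if $AW=0$ for some $W\in Y$, then $AW'=I$ for some $W'\in Y$.*

*Proof.* By (F1), $Y$ is a finite union of smooth manifolds $S$. For each of them, consider

$$S\times\mathbb R^{d\times d_x}\to\mathbb R^{d\times d},\qquad(W,A)\mapsto AW.$$

Its derivative in $A$ is $\dot A\mapsto\dot AW$, which is onto because $W$ has rank $d$. By (F2), for almost every $A$ the zero matrix is a regular value of $W\mapsto AW$ on every $S$.

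Fix such an $A$, and suppose $AW=0$ with $W\in S$. The map $W\mapsto AW$ on $S$ is a submersion at this point, so its image contains a neighborhood of $0$. Thus $AW''=\varepsilon I$ for some $W''\in Y$ and $\varepsilon>0$. Take $W'=W''/\varepsilon$. ∎

**Proof of Theorem 3.1.** The set $Y$ of frames for $B$ satisfies the hypotheses of Lemma A.5. For every $A$ we have $\dim\ker A\ge d_x-d\ge\tau+\delta-d$. Lemma A.4, applied to the restrictions of the $B_s$ to $\ker A$, gives $W\in Y$ with $AW=0$. By Lemma A.5, for almost every $A$ some frame satisfies $AW'=I$. Lemma A.2 provides $f$ and $g$. ∎

### A.3. Sharpness

**Proof of Theorem 3.5, part 1.** Let $\mathcal T$ be the set of nonzero multi-indices that have total degree at most one in each slot. Exactly $t_j$ of them have degree at most $j$.

Let $V$ be the set of families $v=(v_\gamma)$ of vectors in $\mathbb R^{d_x}$, indexed by $\gamma\in\mathcal T$ with $|\gamma|\le n$, whose $d$ members with $|\gamma|=1$ are linearly independent. It is open in a space of dimension $d_xt_n$. Put $f_v(z)=\sum_\gamma v_\gamma z^\gamma$ and

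$$\Sigma=\big\{(v,G)\in V\times\mathcal J_r:\ [z^\alpha]\big(G(f_v(z))-z\big)=0\ \text{ for all }\alpha\in\mathcal T,\ |\alpha|\le r\big\}.$$

We first show that every realizable $G$ lies in the projection of $\Sigma$. Let $f$ satisfy (A.1). For $\alpha\in\mathcal T$, the coefficient $[z^\alpha](G\circ f)$ involves only the coefficients $[z^\gamma]f$ with $0\ne\gamma\le\alpha$ entrywise. All these $\gamma$ belong to $\mathcal T$. If $|\gamma|>n$, then $\gamma$ meets at least two slots, and $[z^\gamma]f=0$ by (2.1). Hence $v_\gamma=[z^\gamma]f$ gives $(v,G)\in\Sigma$.

Now fix $v\in V$. The map $f_v$ is an immersion at $0$, so it has a smooth local left inverse $\phi$. For any polynomial map $P:\mathbb R^d\to\mathbb R^d$ with $P(0)=0$, the Taylor polynomial $G\in\mathcal J_r$ of $P\circ\phi$ satisfies $G\circ f_v=P+O(\|z\|^{r+1})$. The $dt_r$ scalar equations defining $\Sigma$ are therefore independent affine conditions on $G$. It follows that

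$$\dim\Sigma=\dim\mathcal J_r+d_xt_n-dt_r<\dim\mathcal J_r,$$

and (F1) completes the proof. ∎

**Proof of Theorem 3.2.** Since $t_1=d$ and $t_2=\tau$, part 1 is the case $n=1$, $r=2$ of the result just proved. The square of the polynomial is a valid penalty. For part 2, we construct a pair $(A,B)$ at which the equations of Lemma A.2 have a solution with surjective derivative.

*Step 1: balanced orderings.* Number the slots $0,\dots,K-1$. We claim that there are permutations $\pi_1,\dots,\pi_d$ of this set with

$$\sum_{s=1}^d\pi_s(k)=\frac{d(K-1)}2\qquad\text{for every }k. \tag{A.4}$$

For even $d$, take $d/2$ copies of the pair $k\mapsto k$ and $k\mapsto K-1-k$. For odd $d$, we have $K=2\kappa+1$. Take $(d-3)/2$ such pairs, together with the three permutations whose values at $k$ are

$$(k,\ k+\kappa,\ 2\kappa-2k)\quad\text{if }k\le\kappa,\qquad(k,\ k-\kappa-1,\ 4\kappa+1-2k)\quad\text{if }k>\kappa.$$

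These three values sum to $3\kappa$, which proves the claim.

*Step 2: the pair.* Let $N=d_x-d\ge d(d-m)/2$, and write points as $(y,u)\in\mathbb R^d\times\mathbb R^N$. Let $k(i)$ be the slot of coordinate $i$. Choose linear forms $\ell_{s,i}$ on $\mathbb R^N$, for $1\le s,i\le d$, such that any $N$ or fewer of them are independent. For $\varepsilon>0$, set $A(y,u)=y$ and

$$B_s\big((y,u),(y',u')\big)=\sum_i\varepsilon^{\pi_s(k(i))}\big(y_i\,\ell_{s,i}(u')+y_i'\,\ell_{s,i}(u)\big).$$

The columns $w_j=(e_j,0)$ solve $AW=I$ and $B_s(w_i,w_j)=0$. The second family has one equation for each $s$ and each unordered pair $\{i,j\}$ in different slots.

*Step 3: the derivative.* In the direction $\dot w_j=(\dot y_j,\dot u_j)$, the derivative of $AW$ is $(\dot y_j)_j$. The derivative of $B_s(w_i,w_j)$ is

$$\varepsilon^{\pi_s(k(i))}\ell_{s,i}(\dot u_j)+\varepsilon^{\pi_s(k(j))}\ell_{s,j}(\dot u_i). \tag{A.5}$$

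For each $s$ and each pair, name the indices so that $\pi_s(k(i))<\pi_s(k(j))$. After division by $\varepsilon^{\pi_s(k(i))}$, the form (A.5) tends to $\ell_{s,i}(\dot u_j)$ as $\varepsilon\to0$.

For fixed $j$, these limits involve distinct pairs $(s,i)$. By (A.4), their number is

$$m\sum_s\pi_s(k(j))=\frac{d(d-m)}2\le N.$$

The limiting forms are therefore linearly independent, and so are the forms (A.5) for small $\varepsilon>0$. Fix such an $\varepsilon$. By the implicit function theorem, the equations have a solution $W$ for every pair near $(A,B)$. Lemma A.2 shows that all these pairs are realizable. Finally, a polynomial that vanishes on an open set is zero, which gives the last assertion of the theorem. ∎

**Proof of Proposition 3.4.** Take

$$A=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad B_1=\begin{pmatrix}0&1&0\\1&0&0\\0&0&-1\end{pmatrix},\qquad B_2=\begin{pmatrix}0&0&1\\0&0&1\\1&1&0\end{pmatrix}.$$

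Suppose that $(A,B)$ is a limit of realizable pairs. Normalize the columns of their frames from Lemma A.2 and pass to a convergent subsequence. The limits are unit vectors $w_1=(a,0,b)$ and $w_2=(0,a',b')$ that are orthogonal for both $B_1$ and $B_2$. This is impossible, because

$$B_1(w_1,w_2)+\mathrm iB_2(w_1,w_2)=(a+\mathrm ib)(a'+\mathrm ib')\ne0.\qquad∎$$

**Proof of Proposition 3.6.** Suppose (A.1) holds, and let $W=Df(0)$, which has rank $d$. Take $i,j$ in different slots. Since $n\le3$, we have $[z_i^2z_j^2]f=0$. The coefficient of $z_i^2z_j^2$ in $G_1\circ f$ is therefore

$$[z_i^2z_j^2]\,\|Wz\|^4=2\|w_i\|^2\|w_j\|^2+4\langle w_i,w_j\rangle^2>0,$$

contradicting (A.1). ∎

### A.4. Realizing Higher Derivatives

We arrange (A.1) as a sequence of linear systems. The first lemma shows that their ranks need to be checked at only one jet.

**Lemma A.6.** *Consider equations $M_jv_j+b_j=0$, $1\le j\le J$, in unknown real vectors $v_j$. Assume that $M_j$ and $b_j$ are polynomial in a parameter $G\in\mathcal J_r$ and in $v_1,\dots,v_{j-1}$. Suppose that at $G=G^*$ and $v=0$, every $b_j$ vanishes and every $M_j$ has full row rank. Then the system is solvable for all $G$ outside the zero set of a nonzero polynomial.*

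*Proof.* Define successively $v_j(G)=-M_j^\top(M_jM_j^\top)^{-1}b_j$, with the earlier $v_i(G)$ substituted. By induction, $v_j$ is a rational function whose denominator is nonzero at $G^*$, and $v_j(G^*)=0$. These formulas solve the system wherever the denominators and the numerators of the rational functions $\det(M_jM_j^\top)$ are nonzero. The product of all these polynomials is nonzero at $G^*$. ∎

The second lemma is a classical property of banded matrices of linear forms, for which we include a proof. Let $S_j$ be the space of homogeneous polynomials of degree $j$ in $z_1,\dots,z_d$.

**Lemma A.7.** *For $1\le a\le n+1$, the following map is surjective:*

$$S_n^{\,a+d-1}\to S_{n+1}^{\,a},\qquad(p_l)_l\mapsto\Big(\sum_{i=1}^dz_i\,p_{i+\sigma-1}\Big)_{\sigma=1}^a .$$

*Proof.* Let $(\lambda_1,\dots,\lambda_a)$, with $\lambda_\sigma\in S_{n+1}^*$, annihilate the image. For $\xi\in\mathbb R$, put $\ell_\xi=\sum_i\xi^{i-1}z_i$. Given distinct numbers $\xi_1,\dots,\xi_{n+1}$, consider

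$$F(\xi)=\sum_{\sigma=1}^a\xi^{\sigma-1}\lambda_\sigma(\ell_{\xi_1}\cdots\ell_{\xi_{n+1}}).$$

The image of $p_l=\xi_j^{\,l-1}\prod_{k\ne j}\ell_{\xi_k}$ has components $\xi_j^{\sigma-1}\ell_{\xi_1}\cdots\ell_{\xi_{n+1}}$. Hence $F(\xi_j)=0$ for all $j$. Since $\deg F\le n$, we get $F=0$.

Thus each $\lambda_\sigma$ vanishes on $\ell_{\xi_1}\cdots\ell_{\xi_{n+1}}$ for distinct $\xi_j$, and by continuity for all $\xi_j$. The forms $\ell_\xi$ span $S_1$, so these products span $S_{n+1}$. Therefore every $\lambda_\sigma$ is zero. ∎

In both remaining proofs, let $N=d_x-d$, write $x=(y,u)\in\mathbb R^d\times\mathbb R^N$, and seek $f(z)=(z,h(z))$ with $h$ polynomial. The projection onto $y$ is a polynomial left inverse of $f$. By Lemma A.1, it suffices to find $h$ of the form (2.1), with $h(0)=0$, such that

$$E_\alpha:=[z^\alpha]\big(G(z,h(z))-z\big)=0\qquad(1\le|\alpha|\le r). \tag{A.6}$$

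**Proof of Theorem 3.5, part 2.** Let $\Gamma$ consist of the multi-indices of degree between $1$ and $n$, together with the pure powers $je_i$ for $1\le j\le r$. Any $h(z)=\sum_{\gamma\in\Gamma}v_\gamma z^\gamma$, with $v_\gamma\in\mathbb R^N$, has the form (2.1).

Order $\Gamma$ by increasing degree, then by increasing largest entry, and break remaining ties arbitrarily. For $1\le|\alpha|\le r$, let $\gamma(\alpha)$ be the last element $\gamma\in\Gamma$ with $\gamma\le\alpha$ entrywise. It has two properties.

(a) $|\alpha-\gamma(\alpha)|\le r-n$. Indeed, $\gamma(\alpha)=\alpha$ if $|\alpha|\le n$, and $|\gamma(\alpha)|\ge n$ otherwise.

(b) $2\gamma(\alpha)\not\le\alpha$. Suppose otherwise, and let $i$ be the position of a largest entry of $\gamma=\gamma(\alpha)$. If $\gamma$ is a pure power, put $\gamma'=\gamma+e_i$. If not, put $\gamma'=\gamma+e_i-e_j$ for some $j\ne i$ with $\gamma_j>0$. In both cases $\gamma'\in\Gamma$, $\gamma'\le\alpha$, and $\gamma'$ comes after $\gamma$. This is a contradiction.

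A product of entries of $v_{\gamma^1},\dots,v_{\gamma^l}$ can occur in $E_\alpha$ only if $\gamma^1+\dots+\gamma^l\le\alpha$. So $E_\alpha$ involves no unknown later than $v_{\gamma(\alpha)}$, and by (b) it is affine in $v_{\gamma(\alpha)}$. Grouping the equations by $\gamma(\alpha)$ gives a system of the form in Lemma A.6.

By the hypothesis on $d_x$, we can label distinct coordinates of $u$ as $u_{s,\beta}$, for $1\le s\le d$ and $0\le|\beta|\le r-n$. Define $G^*\in\mathcal J_r$ by

$$G_s^*(y,u)=y_s+\sum_{|\beta|\le r-n}y^\beta u_{s,\beta}.$$

At $G^*$, the choice $v=0$ solves (A.6). In the group belonging to $\gamma$, the part of the $s$-th component of $E_\alpha$ that depends on $v_\gamma$ is the single coordinate $(v_\gamma)_{s,\alpha-\gamma}$, which exists by (a). Different pairs $(s,\alpha)$ in the group give different coordinates. Each coefficient matrix therefore has full row rank, and Lemma A.6 applies. ∎

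**Proof of Theorem 3.5, part 3.** Take $h=h_1+\dots+h_n$ with $h_j\in S_j^N$. For $j<n$, assign the equations (A.6) of degree $j$ to the unknown $h_j$. They involve only $h_1,\dots,h_j$ and are affine in $h_j$. Assign the equations of degrees $n$ and $n+1$ to $h_n$. They are affine in $h_n$ because $2n>n+1$. This is again a system of the form in Lemma A.6.

Partition the $d$ outputs into $\lceil d/(n+1)\rceil$ groups of size at most $n+1$. Reserve one coordinate $u_s'$ of $u$ for each output $s$. For the $b$-th group, of size $a_b$, reserve further coordinates $u_{b,1},\dots,u_{b,a_b+d-1}$. In total this uses

$$2d+(d-1)\Big\lceil\frac d{n+1}\Big\rceil\le N$$

coordinates. If $s$ is the $\sigma$-th output of group $b$, define

$$G_s^*(y,u)=y_s+u_s'+\sum_{i=1}^dy_i\,u_{b,i+\sigma-1}.$$

At $G^*$, the choice $h=0$ solves (A.6). For $j\le n$, the coefficient map from $h_j$ to the equations of degree $j$ selects the components $u_s'$, and is onto. The coefficient map from $h_n$ to the equations of degree $n+1$ uses only the components $u_{b,l}$. It is a direct sum of the maps in Lemma A.7, and is also onto. The two maps acting on $h_n$ use disjoint components, so they are jointly onto. Lemma A.6 completes the proof. ∎
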